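# One Attention Head Generates All Polynomials at Optimal Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention layers multiply their inputs, so transformers can represent polynomials with no error. Fang, Ouyang, Zhou and Cheng proved that $q$ fixed single-head encoder blocks suffice for every polynomial of degree $q$ in $d$ variables. We determine how many blocks their model needs. Let $N=\binom{d+q}{d}$. With their block sizes and $N-1$ tokens, $\lceil\log_3q\rceil$ fixed blocks and $N$ free parameters suffice, and neither number can be reduced. Our main result treats an arbitrary number $n\ge d$ of tokens of unrestricted length. The least depth of a fixed encoder is
$$\max\{\log_3q,\ \log_2(N/n)\}$$
up to an additive error of at most $12\min\{d,q\}$, and of at most $32$ once $n\ge60(d+q)^5$. If all weights may be trained, then for each fixed $d$ the same formula holds with $\log_4$ in place of $\log_2$, up to an additive constant.

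## 1 Introduction

The transformer [12] is the standard architecture in much of deep learning, and it is a universal approximator [13]. Its inner products also let it compute some nonlinear functions exactly. Polynomials are the basic example, and it is natural to ask what their exact representation costs.

We recall the progress on this question. Gurevych, Kohler and Şahin [5] computed products with a hard attention unit that retains the largest score. Fang, Ouyang, Zhou and Cheng [1] showed that one such head generates every polynomial of degree $q$ on a ball in $\mathbb R^d$. They use $q$ fixed blocks and $n_q=\binom{d+q-1}{q}$ tokens, and bound the number of free parameters by $d^{q+1}+qd^q+1$. Later constructions use many heads [2, 7, 8]. In particular, Gai, Li and Zhang [2] found that the optimal depth of linear attention with unlimited heads is the base-three logarithm of the degree, rounded up.

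In this paper we keep one head and fixed blocks. Two obstructions then compete. A block at most triples the degree, and it at most doubles the number of independent functions available in a token. We show that one encoder can meet both limits at once. Our contributions are the following.

- In the architecture of [1], we lower the depth from $q$ to $\lceil\log_2q\rceil$ with the same number of tokens, and to the exact optimum $\lceil\log_3q\rceil$ with $N-1$ tokens. Both models have the least possible number $N$ of free parameters.
- We determine the trade-off between depth and tokens for fixed encoders. The bounds match up to an absolute additive constant for $n\ge60(d+q)^5$ and for $n=n_q$. For all $n\ge d$ they match up to an absolute factor, and up to an additive constant if $d$ or $q$ is bounded.
- We show that training the blocks halves the term $\log_2(N/n)$ and leaves the term $\log_3q$ unchanged.

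## 2 Transformer Structures

We use the model of [1], with its internal sizes treated as parameters. Fix $B>0$ and let $\mathbb B=\{x\in\mathbb R^d:\|x\|\le B\}$.

### 2.1 Data Pre-processing

A matrix $F\in\mathbb R^{n\times d}$ with rows $\xi_i$ of norm at most one gives the features $t_i=\xi_i\cdot x$. The $n$ tokens are
$$z_i=[\,t_i,\ e_i,\ \underbrace{0,\dots,0}_{w},\ 1\,]^\top\in\mathbb R^m,\qquad m=n+w+2,$$
where $e_i\in\mathbb R^n$ is the $i$-th one-hot vector.

### 2.2 Single-Head Self-Attention Transformer Encoder Blocks

A block has matrices $W^Q,W^K\in\mathbb R^{\kappa\times m}$ and $W^V\in\mathbb R^{m\times m}$. Put $\alpha_{ij}=\langle W^Qz_i,W^Kz_j\rangle$, and let $j(i)$ be the smallest index maximizing $\alpha_{ij}$. The one-hot maximum retains only this score, so the block computes
$$\hat z_i=z_i+\alpha_{i,j(i)}W^Vz_{j(i)},\qquad z_i'=\hat z_i+W_2\sigma(W_1\hat z_i+b_1)+b_2,$$
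where $\sigma$ is the ReLU. An *encoder* $\mathcal T^L$ consists of the pre-processing and $L$ blocks. The output is
$$\mathcal C^L(x)=\beta\cdot\operatorname{concat}(\mathcal T^L(x))+b.$$
The *original sizes*, used in [1], are $w=q$, $\kappa=n+1$ and two hidden ReLU units.

Let $\mathcal P(k,r)$ be the space of polynomials of degree at most $r$ in $x_1,\dots,x_k$. Its dimension is $N(k,r)=\binom{k+r}{k}$. Unless stated otherwise, $d\ge1$ and $q\ge2$. We write
$$N=N(d,q),\qquad\mu=\min\{d,q\},\qquad\Lambda_c=\max\{\log_3q,\ \log_c(N/n)\}.$$
We consider two depths, with internal sizes unrestricted in both.

- $L_{\rm fix}(d,q,n)$ is the least depth of a single encoder with $n$ tokens such that every $Q\in\mathcal P(d,q)$ equals $\mathcal C^L$ on $\mathbb B$ for some $\beta,b$.
- $L_{\rm tr}(d,q,n)$ is the least depth when the whole encoder may also depend on $Q$.

Both are infinite for $n<d$, since $F$ then has a nonzero kernel.

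## 3 Main Results

We first present four lemmas, stated in terms of simple programs. For spaces $U,V$ of polynomials, $U\cdot V$ denotes the span of all products.

In a *program*, token $i$ carries two spaces $R_i\subseteq V_i$, both equal to $\operatorname{span}\{1,t_i\}$ at time $0$. It *holds* the elements of $V_i$ and holds those of $R_i$ *privately*. In each step, every token $i$ is either idle or *reads* one token $j$, possibly itself, with a *score* $s\in R_i\cdot V_j$. The simultaneous updates are
$$V_i\leftarrow V_i+sV_j.\tag{1}$$
If no other token reads $j$ in this step, the read is *exclusive*, and also $R_i\leftarrow R_i+sR_j$. We write $V_i(u)$ for the space at time $u$, that is, after $u$ steps. These spaces only grow.

All tokens share the weights of a block. The private spaces record what a token can nevertheless use independently of the others.

**Lemma 3.1.** *For each program with $n$ tokens and $u$ steps there is an encoder with $n$ tokens and $u+1$ blocks such that, on $\mathbb B$, the span of the final coordinates of token $i$ contains $V_i(u)$. Its fully connected weights and biases are zero, and $m\le(n+1)2^{u+1}$. If fully connected layers and a larger $m$ are allowed, the program may also replace every $R_i$ by $V_i$ at any time.*

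**Lemma 3.2.** *Consider a token with feature $t$ that no other token reads in the first $u$ steps. By time $u$ it can hold privately any prescribed power $t^a$ with $a\le3^u$. Alternatively, it can hold privately a set of powers whose pairwise products include all $t^a$ with $0\le a\le2\cdot3^u$.*

A program is *monomial* if all its features $t_i$ and all its scores are monomials.

**Lemma 3.3.** *Each of the following is achieved by a monomial program with $d$ tokens and features $x_1,\dots,x_d$ that does not rely on exclusive reads.*

1. *For $d,q\ge1$, some token holds $\mathcal P(d,q)$ at a time $u_*\le\log_2N+5\mu$.*
2. *For $d,q\ge2$, we have $\mathcal P(d,q)\subseteq V_{i_1}(u_1)\cdot V_{i_2}(u_2)$ for some tokens and times with $u_1+u_2\le\log_2N+10\mu$ and $|u_1-u_2|\le\log_2d+2$.*

**Lemma 3.4.** *There is a program with at most $29(d+q)^5$ tokens in which, for all $0\le k\le d$ and $0\le r\le q$, some token holds $\mathcal P(k,r)$ by time $\log_2N(k,r)+23$.*

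**Remark 3.5.** By (1), $\dim V_i(u)\le2^{u+1}$. Thus Lemma 3.4 wastes only a bounded number of steps in total, however large $k$ and $r$ are.

Our first theorem concerns the architecture of [1] without any change.

**Theorem 3.6.** *In each of the following cases there is a fixed encoder of the original sizes such that every $Q\in\mathcal P(d,q)$ equals $\mathcal C^L$ on $\mathbb B$, with only $b$ and $N-1$ entries of $\beta$ depending on $Q$:*

1. *$n=N-1$ and $L=\lceil\log_3q\rceil$;*
2. *$n=n_q$ and $L=\lceil\log_2q\rceil$.*

*Conversely, a model of any sizes that generates all of $\mathcal P(d,q)$ has at least $\lceil\log_3q\rceil$ blocks and at least $N$ free parameters.*

We now state the main result.

**Theorem 3.7.** *For all $n\ge d$,*
$$\Lambda_2-1\le L_{\rm fix}(d,q,n)\le\Lambda_2+12\mu.$$
*If $n\ge60(d+q)^5$, then*
$$\Lambda_2-1\le L_{\rm fix}(d,q,n)\le\Lambda_2+32.$$
*The upper bounds are attained with all fully connected weights and biases equal to zero.*

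**Remark 3.8.** In [1] the blocks are fixed but $F$ is trained. For that setting we prove $N\le n(d+2^{L+1})$. Hence $L\ge\Lambda_2-2$ whenever $n\le N/(2d)$. It also follows that, for fixed $d$, the depth in Theorem 3.6(2) is optimal up to an additive constant even if $F$ is trained.

Training the blocks does change the answer.

**Theorem 3.9.** *For all $n\ge d$ we have $L_{\rm tr}(d,q,n)\le\Lambda_4+12\mu$. Conversely, $L_{\rm tr}(d,q,n)\ge\Lambda_4-\frac32$ if $n\le N/(2d)$, and $L_{\rm tr}(d,q,n)\ge\Lambda_4-\log_4(2d)$ otherwise.*

Theorem 3.7 has two consequences with no restriction on $d$ and $q$.

**Corollary 3.10.** *With absolute implied constants, $L_{\rm fix}(d,q,n)=\Theta(\Lambda_2)$ for all $n\ge d$, and*
$$L_{\rm fix}(d,q,n_q)=\max\{\log_3q,\ \log_2(1+q/d)\}+O(1).$$

## 4 Comparison and Discussion

The closest work is [1]. There every token attends to itself and gains one power of its feature per block. Counted exactly, that construction has $(d+q)n_q+1=dN+1$ free parameters. For $d=10$ and $q=5$, the dimensions of its larger experiment, this means $5$ blocks and $30031$ parameters. Theorem 3.6 needs $3003$ parameters, with $3$ blocks for the same number of tokens or $2$ blocks for $3002$ tokens.

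We retain the token format and the use of ridge powers from [1]. We also use the same lemma of Zhou [14]: *there are $n_q$ unit vectors $\xi_i$ such that $1$ and the powers $(\xi_i\cdot x)^a$, $1\le a\le q$, span $\mathcal P(d,q)$.*

Logarithmic depth is known when many heads are available. Jiao, Lai, Wang and Yan [8] assign one head to each monomial. Hsu, Shen, Liao and Lai [7] build exact polynomial features in depth $O(\log q)$, with a number of ReLU attention heads that grows with $q$. Gai, Li and Zhang [2] obtain the optimal depth $\lceil\log_3(2R+1)\rceil$ for Gram-polynomial maps of degree $2R+1$. Their linear attention networks depend on the target and have unrestricted head counts. Our bound $\log_3q$ is the degree argument of [2, 11], which rests on the cubic nature of attention [9].

These results do not give the dependence on the number of tokens, which is the subject of Theorems 3.7 and 3.9. For fixed $d$, Theorem 3.7 shows that one fixed head reaches depth $\log_3q+O(1)$ exactly when $n=\Omega(q^{\,d-\log_32})$.

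Several tools come from elsewhere. The fact that hard attention consults one position per head also underlies the lower bounds of Hahn [6]. The proof of Theorem 3.7 uses the critical nodes of Gazit, Miller and Teng [3] and the alphabetic codes of Gilbert and Moore [4]. The merging in Lemma 3.4 is the carry step familiar from Kraft's inequality. The square-root saving in Theorem 3.9 and the matching parameter count follow ideas of Paterson and Stockmeyer [10].

Two limitations should be noted. As in [1], the results concern the one-hot maximum and not softmax. Also, Theorems 3.7 and 3.9 let the internal sizes grow. For fixed encoders some growth is necessary, because $nm+1\ge N$. Our fixed encoders have $m\le(n+1)2^L$, and we do not optimize this length.

## 5 Proof of Main Results

### Proof of Lemma 3.1

Suppose the tokens are bounded on $\mathbb B$ and their one-hot parts are intact. Given a matrix $A$ and a map $\pi$ of $\{1,\dots,n\}$ to itself, set
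$$\alpha_{ij}=z_i^\top Az_j-M(\pi(i)-j)^2,\qquad M>2\max_{i,j}\sup_{\mathbb B}|z_i^\top Az_j|.\tag{2}$$
The second term is a bilinear form in $e_i,e_j$ of rank at most $\min\{3,n\}$. So (2) can be realized with $\kappa=\operatorname{rank}A+\min\{3,n\}$. The unique maximizer is $\pi(i)$, and the retained score is exactly $z_i^\top Az_{\pi(i)}$.

We classify the coordinates in use as *common* or as *owned* by one token. Unused zero coordinates are *fresh*. We maintain three properties:

- a coordinate owned by $i$ vanishes in all other tokens;
- $V_i$ lies in the span of the common coordinates of $z_i$;
- $R_i$ lies in the span of the coordinates of $z_i$ owned by $i$.

Initially the first and last coordinates are common, and token $i$ owns the $i$-th one-hot coordinate. In a preliminary block every token selects itself with score $t_i$, and $W^V$ copies the one-hot part to $n$ fresh coordinates. Token $i$ now owns coordinates equal to $1$ and $t_i$, so the properties hold at time $0$.

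Consider a step in which $i$ reads $\pi(i)$ with score $s_i\in R_i\cdot V_{\pi(i)}$. Then $s_i=z_i^\top A_iz_{\pi(i)}$ for a matrix $A_i$ supported on rows owned by $i$. For an idle token put $\pi(i)=i$ and $A_i=0$. The matrix $A=\sum_iA_i$ satisfies $z_i^\top A=z_i^\top A_i$, so (2) produces all required scores at once.

Let $W^V$ copy the common coordinates to fresh ones, which become common. This realizes (1). For each exclusive read of $j$ by $i$, let $W^V$ also copy the coordinates owned by $j$ to fresh ones, which become owned by $i$. These remain zero in every other token, because that token is idle or selects a token different from $j$. The three properties persist. After $u$ steps there are $2^{u+1}$ common coordinates, and each token owns at most $2^{u+1}$.

For the last assertion, let $c$ be a common coordinate, let $\varepsilon_i$ be the $i$-th one-hot coordinate, and let $M$ bound $|c|$ in all tokens. The expression
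$$\sigma(c+M(\varepsilon_i-1))-\sigma(-c+M(\varepsilon_i-1))$$
equals $c$ in token $i$ and zero in the others. One fully connected layer writes all these expressions into fresh owned coordinates. ∎

### Proof of Lemma 3.2

Put $D_0=\{0,1\}$ and $D_{u+1}=D_u\cup(2\cdot3^u+D_u)$. By induction,
$$\max D_u=3^u,\qquad D_u+D_u=\{0,1,\dots,2\cdot3^u\}.\tag{3}$$
If the token reads itself in step $u+1$ with score $t^{3^u}\cdot t^{3^u}$, it holds privately all $t^a$ with $a\in D_u$ at each time $u$. This gives the second assertion.

The first assertion is trivial for $u=0$. For $u\ge1$ write $a=a'+a''$ with $a''\in\{0,3^{u-1}\}$ and $0\le a'\le2\cdot3^{u-1}$. By (3), we may use the score $t^{a'}$ in step $u$, and this produces $t^a$. ∎

### Proof of Lemma 3.3

Let $\gamma=\lceil\log_2(\max\{d,q\}/\mu)\rceil$. Since
$$N\ge\big((d+q)/\mu\big)^\mu,\tag{4}$$
we have $\mu\gamma\le\log_2N+\mu$.

**A sweep.** Split the tokens into nonempty groups $G_1,\dots,G_\mu$ of size at most $2^g$, each with a leader. Suppose that at time $u_0$ every leader holds a space $U$, and each token $j$ can read its leader with a monomial score $y_j$. Let $E(k,r)$ be the product of $U$ with the polynomials of degree at most $r$ in the $y_j$, $j\in G_1\cup\dots\cup G_k$. Then $E(0,r)=E(k,0)=U$ and
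$$E(k,r)=E(k-1,r)+\sum_{j\in G_k}y_jE(k,r-1).$$

Starting at time $u_0+k$, group $G_k$ repeats a round of $g+2$ steps. First, all members read the leader with their scores $y_j$. Next, the leader gathers their spaces along a binary tree in $g$ steps with score $1$. Finally, if $k>1$, it reads the leader of $G_{k-1}$ with score $1$. By induction on $k+r$,
$$\text{the leader of }G_k\text{ holds }E(k,r)\text{ at time }u_0+k+r(g+2).\tag{5}$$

**The case $q\le d$.** Apply the sweep with $U=\mathbb R$, $u_0=0$, $g=\gamma$ and $y_j=x_j$. The last leader holds $\mathcal P(d,r)$ at time $q+r(\gamma+2)$. Taking $r=q$ proves part 1. For part 2 take $r=\lfloor q/2\rfloor$ and $r=\lceil q/2\rceil$. The two times have sum $q\gamma+4q$. Their difference is at most $\gamma+2\le\log_2d+2$, as $q\ge2$.

**The case $q>d$.** Put $h=2^\gamma\ge q/d$. Token $k$ reads itself with scores $x_k,x_k^2,x_k^4,\dots,x_k^{h/2}$, after which it holds all $x_k^a$ with $a\le h$. In $d-1$ further steps every token reads all the others with score $1$.

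Token $1$ now reads itself once with each score $x_k^{2^c}$, where $2\le k\le d$ and $0\le c<\gamma$. It then holds
$$U=\operatorname{span}\{x_1^{a_1}\cdots x_d^{a_d}:0\le a_k<h\}.$$
All tokens read it with score $1$, so all hold $U$ at time $u_0=d\gamma+d$.

Apply the sweep with singleton groups, $g=0$ and $y_k=x_k^h$. If $\sum_ka_k\le q$, then $\sum_k\lfloor a_k/h\rfloor\le d$, so $E(d,d)\supseteq\mathcal P(d,q)$. By (5), this space is held at time $d\gamma+4d$. This proves part 1.

For part 2, split the $d\gamma$ monomials $x_k^{2^c}$, $1\le k\le d$, $0\le c<\gamma$, into sets $S_1,S_2$ of size at most $\lceil d\gamma/2\rceil$, with the powers of $x_i$ in $S_i$ for $i=1,2$. After the first $\gamma+d-1$ steps, token $i$ reads itself with each remaining member of $S_i$. It then holds the span $U_i$ of the products of subsets of $S_i$, and $U_1\cdot U_2=U$. Distribute $U_1$ and run the sweep with it. Part 2 follows with $u_1=u_2=\lceil d\gamma/2\rceil+4d$. ∎

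### Proof of Lemma 3.4

If $kr=0$, the space $\mathcal P(k,r)$ consists of constants. If $1\le\min\{k,r\}\le4$, Lemma 3.3 provides it by time $\log_2N(k,r)+20$ with $k$ new tokens. For the other pairs we use
$$\mathcal P(k,r)=\mathcal P(k-1,r)\oplus x_k\mathcal P(k,r-1).\tag{6}$$
We postpone the multiplications in (6), so that they do not cost separate steps.

A *piece* is a triple $(f,j,u)$ consisting of a monomial, a token and a time. Its space is $fV_j(u)$. A *bundle of level $\lambda$* is a nonempty set of pieces with distinct times, all less than the integer $\lambda$. Its space is the sum of the spaces of its pieces, and its *weight* is $2^\lambda$. Put
$$\tau_\nu=2\lceil\log_2\nu\rceil+2,\qquad\text{so that}\qquad2^{\tau_\nu}\le16\nu^2.$$

**Step 1: collecting a bundle.** Suppose a bundle has level $\lambda\le4\nu$, monomials of degree at most $\nu$, and times at least $\tau_\nu$. We claim that, with at most $4\nu^2$ new tokens, one token can hold its space at time $\lambda$.

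There are at most $4\nu$ monomials. Compute each with at most $\nu$ new tokens whose features are its variables, along a binary tree of exclusive reads. At each node the score is the product of the two partial products. This score becomes private, since the token being read holds $1$ privately. The computation takes $\lceil\log_2\nu\rceil$ steps.

Another $\lceil\log_24\nu\rceil$ steps of exclusive reads with score $1$ gather all the monomials privately in one token. This is done by time $\tau_\nu$. For each piece $(f,j,u)$, that token reads $j$ with score $f$ in step $u+1$. These steps are distinct, which proves the claim.

Tokens added later will read only the collecting token, and only after time $\tau_\nu$. They therefore do not disturb the exclusive reads.

**Step 2: the induction.** Define
$$\omega_\nu=2^{21}+\sum_{a=10}^{\nu}\frac{2^{16}}{(a-3)(a-4)}<2^{22}.$$
For $k,r\ge4$ and $\nu=k+r$, we construct a list of bundles of distinct levels such that:

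- (a) the sum of their spaces contains $\mathcal P(k,r)$;
- (b) all monomials have degree at most $r$, and all times are at least $\tau_{\nu+1}$;
- (c) the total weight is at most $\omega_\nu N(k,r)$.

Since $N(k,r)\le2^\nu$ and $\nu\ge8$, condition (c) bounds every level by $\nu+22\le4\nu$. In particular, the list has at most $4\nu$ bundles.

If $\min\{k,r\}=4$, some token $j$ holds $\mathcal P(k,r)$ at time $u=\lfloor\log_2N(k,r)\rfloor+20$. Here $2^u\ge2^{19}\binom\nu2\ge16(\nu+1)^2$. So the single bundle $\{(1,j,u)\}$ of level $u+1$ satisfies (a)–(c).

Let $k,r\ge5$. Join the lists for $(k-1,r)$ and $(k,r-1)$, multiplying every monomial in the second by $x_k$. By (6), condition (a) holds. There are at most $8\nu$ bundles, their total weight is at most $\omega_{\nu-1}N(k,r)$, and all times are at least $\tau_\nu$.

We first restore (b). In each bundle, the pieces with time less than $\tau_{\nu+1}$, if there are any, form a bundle of level $\tau_{\nu+1}\le4\nu$. Collect it in a token $j$. Remove these pieces from the original bundle, which keeps its level and is discarded if empty. Add the bundle $\{(1,j,\tau_{\nu+1})\}$ of level $\tau_{\nu+1}+1$.

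The total weight increases by at most $8\nu\cdot32(\nu+1)^2$. Since $N(k,r)\ge\binom\nu5$ and $\nu\ge10$,
$$\frac{2^8\nu(\nu+1)^2}{N(k,r)}\le\frac{2^8\cdot120\,(\nu+1)^2}{(\nu-1)(\nu-2)(\nu-3)(\nu-4)}\le\frac{2^{16}}{(\nu-3)(\nu-4)}.$$
Thus (a)–(c) hold, with at most $16\nu$ bundles.

We next make the levels distinct. While two bundles have the same level $\lambda$, collect one of them in a token $j$ and remove it from the list. Add the piece $(1,j,\lambda)$ to the other and raise its level to $\lambda+1$. This preserves (a) and the total weight. It preserves (b) because $\lambda>\tau_{\nu+1}$. Fewer than $16\nu$ such merges complete the induction.

**Step 3: conclusion.** For $k,r\ge5$, collect each bundle of the final list. One new token reads the collector of level $\lambda$ with score $1$ in step $\lambda+1$. The levels are distinct and at most $\log_2N(k,r)+22$, so this token holds $\mathcal P(k,r)$ in time.

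Each pair $(k,r)$ uses at most $8\nu+16\nu+4\nu$ collections, hence at most $112\nu^3+1$ tokens. There are $dq\le(d+q)^2/4$ pairs with $k,r\ge1$. The total is at most $29(d+q)^5$. ∎

### Proof of the lower bounds in Theorems 3.6, 3.7 and 3.9

A *pattern* specifies the selected index for each token and block. It also specifies, for each evaluation of a ReLU, whether it acts as the identity or as zero. Imposing a pattern gives a *formal model*, whose coordinates are polynomials in $x$ and the weights.

For a given encoder, the finitely many patterns partition $\mathbb B$. A ball is not covered by finitely many zero sets of nonzero polynomials. So there is a pattern such that no nonzero polynomial vanishes on its set of inputs. If $\mathcal C^L=Q$ on $\mathbb B$, the formal output for this pattern equals $Q$ identically. The pattern does not depend on $\beta,b$.

In the formal model, let token $i$ select $j$ in block $\ell$ with score $s_{i\ell}$. Define lists of polynomials by
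$$\Gamma_i(0)=(1,t_i),\qquad\Gamma_i(\ell)=\big(\Gamma_i(\ell-1),\ s_{i\ell}\Gamma_j(\ell-1)\big).$$
The formal fully connected layers are affine. By induction, all coordinates of token $i$ after block $\ell$ therefore lie in the span of the $2^{\ell+1}$ entries of $\Gamma_i(\ell)$. Moreover, $s_{i\ell}$ is a linear combination of the $4^\ell$ products of an entry of $\Gamma_i(\ell-1)$ with an entry of $\Gamma_j(\ell-1)$.

The entries of $\Gamma_i(\ell)$ thus have degree at most $3^\ell$. Taking $Q=x_1^q$ gives $L\ge\log_3q$ in every setting. For a fixed encoder, $\mathcal P(d,q)$ lies in the span of $n2^{L+1}$ polynomials. Hence $L_{\rm fix}\ge\Lambda_2-1$.

The remaining bounds use the fact that the images of finitely many polynomial maps $\mathbb R^p\to\mathbb R^N$ have measure zero if $p<N$. We apply it to the $N$ coefficients of degree at most $q$ of the formal output.

- If a model has $p$ free parameters, each pattern gives one such map. Hence $p\ge N$.
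- If the blocks are fixed and $F$ is trained, then for each pattern the lists depend polynomially on $F$. The output is a linear combination of their entries. Hence $N\le n(d+2^{L+1})$, as claimed in Remark 3.8.
- If everything is trained, fix only the selected indices. The output depends polynomially on $F$, the coefficients of the scores, and the coefficients of the final linear combination. This description is independent of the internal sizes. Hence
$$N\le nd+n\sum_{\ell=1}^L4^\ell+n2^{L+1}\le n(d+4^{L+1}).$$

For $n\le N/(2d)$, the last inequality gives $L\ge\log_4(N/n)-\frac32$. For larger $n$ we have $\Lambda_4\le\log_3q+\log_4(2d)$, and the degree bound suffices. ∎

### Proof of the upper bounds in Theorem 3.6

In both constructions all fully connected weights and biases are zero. Every token selects itself through (2), with a matrix $A$ of rank one, so $\kappa=n+1$ suffices. We number the $q$ zero coordinates as slots $1,\dots,q$.

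For part 1, consider the $N$ polynomials $(1+a\cdot x/q)^q$, where $a\in\mathbb N_0^d$ and $|a|\le q$. Up to nonzero column factors, their coefficient matrix is $(a^c)_{|a|,|c|\le q}$. This matrix is invertible, because the basis $\prod_k\binom{x_k}{c_k}$ of $\mathcal P(d,q)$ has a unitriangular evaluation matrix at the points $a$. So these polynomials form a basis.

The bias supplies the one with $a=0$. For each other $a$, take a token with $\xi=a/q$ and put $y=1+\xi\cdot x$. Both $y^0$ and $y^1$ are linear functions of the token, and we store higher powers $y^c$ in slot $c$.

Block $\ell<L$ uses the score $y^{3^{\ell-1}}\cdot y^{3^{\ell-1}}$. Its value matrix sends $y^c$, for $c\in D_{\ell-1}$, to the empty slot $c+2\cdot3^{\ell-1}\le3^{L-1}<q$. By (3), the last block can use the score $y^{q-3^{L-1}}$, as a product of two stored powers. Its value matrix sends $y^{3^{L-1}}$ to slot $q$, which then contains $y^q$. The output reads this slot in each token.

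For part 2, take the directions in Zhou's lemma. Block $\ell$ uses the score $t_i^{2^{\ell-1}}\cdot1$. Its value matrix sends $t_i^c$ to slot $c+2^{\ell-1}$ for $1\le c\le\min\{2^{\ell-1},q-2^{\ell-1}\}$. After $\lceil\log_2q\rceil$ blocks, all $t_i^c$ with $1\le c\le q$ are coordinates. Some $N-1$ of them form a basis of $\mathcal P(d,q)$ together with $1$. ∎

### Proof of the upper bounds in Theorem 3.7

By Lemma 3.1, it suffices to give a program whose final spaces have a sum containing $\mathcal P(d,q)$. The depth is the number of steps plus one. Unused tokens stay idle.

**The bound $\Lambda_2+12\mu$.** If $q>d$ and $n<2d$, Lemma 3.3(1) already gives depth at most $\Lambda_2+\log_2(2d)+5d+1\le\Lambda_2+7d$. So assume $q\le d$ or $n\ge2d$. We make two observations.

(A) Consider a monomial program and any times $u,u'$. By repeated use of (1), $V_i(u')$ is contained in a sum of at most $2^{\max\{u'-u,0\}}$ spaces $fV_j(u)$, where each $f$ is a monomial. These spaces are spanned by monomials. So every monomial in their sum lies in one of them.

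(B) We can arrange that, after time $\lceil\log_3q\rceil$, each token can multiply what it holds by any chosen monomial $f$ of degree at most $q$ in $4\mu$ steps. Indeed, if $q\le d$, then $f$ is a product of at most $\mu$ variables, each held by one of the first $d$ tokens. Otherwise, let tokens $d+1,\dots,2d$ follow the second alternative of Lemma 3.2 with features $x_1,\dots,x_d$. Then $f$ is a product of at most $2\mu$ monomials that they hold. For each factor, a token reads its holder with score $1$ and then reads itself with the factor as score. All tokens can do this simultaneously.

Put $\eta=\lfloor\log_2n\rfloor$ and $u=\max\{u_*-\eta,\lceil\log_3q\rceil\}$. Run the program of Lemma 3.3(1) on the first $d$ tokens until time $u$. By (A), $\mathcal P(d,q)$ lies in a sum of at most $n$ spaces $fV_j(u)$ with $\deg f\le q$. Assign one token to each. It reads $j$ with score $1$ and applies (B). The depth is at most
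$$u+4\mu+2\le\Lambda_2+9\mu+3\le\Lambda_2+12\mu.$$

**The bound $\Lambda_2+32$.** Let $n\ge60(d+q)^5$ and $T=\max\{2,4N/n\}$. Then $T\le N$ and $\log_2T\le\Lambda_2+2$. We start from the program of Lemma 3.4.

**Step 1: cutting the tree of monomials.** Unfold (6) into a binary tree with root of type $(d,q)$. A node of type $(k,r)$ with $k,r\ge1$ has a child of type $(k-1,r)$ with edge label $1$, and a child of type $(k,r-1)$ with edge label $x_k$. Nodes with $kr=0$ are leaves.

For a node $v$ of type $(k,r)$, write $\mathcal P(v)=\mathcal P(k,r)$ and $N(v)=N(k,r)$. The products of labels from $v$ down to the leaves are the monomials of $\mathcal P(v)$. For $k,r\ge1$, the products from the root to the nodes of type $(k,r)$ are the monomials of degree $q-r$ in $x_k,\dots,x_d$, each occurring once. Let $H(k,r)$ be their span.

Put $\rho(v)=\lfloor N(v)/T\rfloor$. This vanishes at leaves, and at an inner node it is at least the sum of its values at the children. An inner node is *critical* if $\rho$ is strictly smaller at both children.

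A subtree whose root has $\rho=0$ contains no critical node. A subtree with root $v$ and $\rho(v)\ge1$ contains at most $2\rho(v)-1$, by induction:

- If both children have positive $\rho$, add their two bounds and one for $v$.
- If exactly one does, then $v$ is critical only when $\rho(v)$ exceeds that child's value.
- If neither does, then $v$ is the only critical node.

Mark the critical nodes and the root. There are at most $2N/T\le n/2$ marked nodes, and being marked depends only on the type.

Let $U(v)$ be the span of the label products along those paths from $v$ to a leaf that contain no critical node, counting $v$ itself. It depends only on the type of $v$. For $k,r\ge1$ put
$$X(k,r)=U(k-1,r)+x_kU(k,r-1).$$
Splitting each path from the root at its last marked node gives
$$\mathcal P(d,q)\subseteq\sum_{(k,r)\text{ marked}}H(k,r)\cdot X(k,r).\tag{7}$$

**Step 2: one token can hold $U(v)$ by time $\log_2T+26$.** If $\rho(v)=0$, then $U(v)=\mathcal P(v)$ and $N(v)<T$, so Lemma 3.4 applies. If $v$ is critical, then $U(v)=0$.

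Otherwise, follow the children with unchanged $\rho$ along a path $v=v_1,\dots,v_{c+1}$ to the first critical node. For $a\le c$, the other child $v_a'$ of $v_a$ has $\rho=0$. Let $y_a$ and $y_a'$ label the edges to $v_{a+1}$ and $v_a'$. One of these labels is $1$ and the other is a variable. We have
$$U(v)=\sum_{a=1}^cy_1\cdots y_{a-1}\,y_a'\,\mathcal P(v_a'),\qquad\sum_{a=1}^cN(v_a')=N(v)-N(v_{c+1})<T.$$

For each $a$, take a new token whose feature is that variable. It holds $y_a$ and $y_a'$ privately. By Lemma 3.4 and one read, it holds $y_a'\mathcal P(v_a')$ by time $\log_2N(v_a')+24$.

There is an ordered binary tree with leaves $1,\dots,c$ in which leaf $a$ has depth at most $\log_2(T/N(v_a'))+2$ [4]. To obtain it, place consecutive intervals of lengths $N(v_a')/T$ in $[0,1)$. The first $\lceil\log_2(T/N(v_a'))\rceil+1$ binary digits of their midpoints form an ordered prefix code. Contract the nodes with one child in its code tree.

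We merge along this tree. For a node with leaves $a,\dots,a'$, token $a$ is to hold
$$\sum_{i=a}^{a'}y_a\cdots y_{i-1}\,y_i'\,\mathcal P(v_i'),$$
and to hold $y_a\cdots y_{a'}$ privately. Once both children of a node are ready, the token of the left child reads the token of the right child, with its private product as score. This read is exclusive, so both properties pass to the parent.

The root is ready by the maximum, over the leaves, of starting time plus depth. This is at most $\log_2T+26$.

**Step 3: the last read.** Carry out Step 2 once for each inner type. For each such type, one further token with feature $x_k$ obtains $X(k,r)$ in two reads, by time $\log_2T+28$. Together with Lemma 3.4, we have used at most
$$29(d+q)^5+dq(d+q+1)\le30(d+q)^5\le n/2$$
tokens.

By polarization, $H(k,r)$ has a basis of powers $(\xi\cdot x)^{q-r}$ with $\|\xi\|=1$. For each marked type take one new token per basis element, with feature $\xi\cdot x$. Their number equals the number of marked nodes, so it is at most $n/2$.

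By Lemma 3.2, each of them holds its power privately at time $\lceil\log_3q\rceil$. When $X(k,r)$ is also ready, it reads the holder of $X(k,r)$ with this power as score. By (7), the resulting spaces span a space containing $\mathcal P(d,q)$. The depth is at most
$$\max\{\lceil\log_3q\rceil,\ \log_2T+28\}+2\le\Lambda_2+32.\qquad∎$$

### Proof of the upper bound in Theorem 3.9

Fix $Q\in\mathcal P(d,q)$. By the last assertion of Lemma 3.1, token $i$ may read $j$ with any score in $V_i\cdot V_j$. It then holds that score, since $1\in V_j$.

If $d=1$, Lemma 3.2 makes $Q$ an admissible score at time $\lceil\log_3q\rceil$. The depth is at most $\Lambda_4+3$.

Let $d\ge2$, and use the program of Lemma 3.3(2). If $q>d$ and $n<2d$, that program has $u_1=u_2\le\log_4N+5d$. One more read with score $Q$ gives depth at most $\Lambda_4+\log_4(2d)+5d+2\le\Lambda_4+12\mu$.

In the remaining cases observations (A) and (B) apply. With $\eta=\lfloor\log_2n\rfloor$, stop the program at time
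$$u=\max\Big\{\Big\lceil\frac{u_1+u_2-\eta}2\Big\rceil+1,\ \lceil\log_3q\rceil\Big\}\le\Lambda_4+5\mu+2.$$
Since $|u_1-u_2|\le\eta+2$, we have $\max\{u_1-u,0\}+\max\{u_2-u,0\}\le\eta$. Applying (A) to both factors gives
$$Q=\sum_{i=1}^nf_ig_i,\qquad g_i\in V_{j_i}(u)\cdot V_{j_i'}(u),$$
where the $f_i$ are monomials of degree at most $q$.

Token $i$ reads $j_i$ with score $1$, reads $j_i'$ with score $g_i$, and multiplies by $f_i$ using (B). The output adds the results. As $\mu\ge2$, the depth is at most $u+4\mu+3\le\Lambda_4+9\mu+5\le\Lambda_4+12\mu$. ∎

### Proof of Corollary 3.10

We have $\Lambda_2\ge\log_32$ and $L_{\rm fix}\ge\max\{1,\Lambda_2-1\}\ge\Lambda_2/2$. Also $N/n_q=1+q/d$. Both claims therefore follow from Theorem 3.7 when $n\ge60(d+q)^5$, or when $\mu<6$.

Suppose $n<60(d+q)^5$ and $\mu\ge6$. Since $(d+q)/\mu\ge2$, inequality (4) gives
$$2^{\Lambda_2}\ge\frac Nn\ge\frac{2^{\mu-6}(d+q)}{60\mu^6}.$$
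Hence $\mu=O(\Lambda_2)$, and the bound $\Lambda_2+12\mu$ proves the first claim. For $n=n_q$ we have $N/n\le d+q$, so the same inequality bounds $\mu$ by an absolute constant. This proves the second claim. ∎

## 6 Conclusion

The depth that one fixed attention head needs to generate all polynomials is governed by two quantities: the degree, and the dimension per token. The first costs $\log_3q$ blocks. The second costs $\log_2(N/n)$ blocks, or half as many when the blocks are trained. Up to the stated additive errors, only the larger cost has to be paid.

Some questions remain open. When $d$ and $q$ are both large and $n<60(d+q)^5$, we determine $L_{\rm fix}$ only up to an additive $O(\min\{d,q\})$, and we do not know whether an absolute constant is possible. For $L_{\rm tr}$ our additive error also grows with the dimension. It would also be useful to find the least token length at optimal depth, and the corresponding trade-off for several heads.
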